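\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}

\newcommand\MF{{\mathfrak{M}}}
\newcommand\bt{{\boldsymbol{\theta}}}
\newcommand\R{{\mathbb{R}}}
\newcommand\E{{\mathbb{E}}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\Corr{\mathrm{Corr}_{\gamma}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{exemp}{Example}[section]

\begin{document}

\title{\bf Posterior propriety in computer code validation via a weighted marginal likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear computer code can be validated by fitting a mixture of two models, one with and one without a Gaussian process discrepancy. The main theorem of \citet{KKBGP2019} states that this mixture has a proper posterior when the shared calibration parameter and noise scale receive the improper prior $1/\lambda$. The original proof expands the likelihood into $2^n$ terms and integrates the parameters out in turn. In this paper, the theorem is proved in a few lines, by integrating the marginal likelihood over the data against one fixed weight. The only tools are the theorems of Pythagoras and Tonelli. As in the original proof, the sample size must exceed the number of calibration parameters, and a null set of datasets is discarded. A separate argument determines this set exactly for distinct inputs, and shows that neither restriction can be removed.
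\end{abstract}

\section{Introduction}

Before a computer code is used in place of a physical experiment, its output has to be compared with field measurements. In the framework of \citet{KO2001}, the comparison involves calibration parameters, measurement noise and a discrepancy function that represents the systematic error of the code. \citet{D2016} cast validation as a choice between the models with and without discrepancy. \citet{KKBGP2019} make this choice by estimating a mixture of the two models, following \citet{KMRR2014}. They place an improper prior on the parameters common to both components, and their Theorem~1 asserts that the posterior is nevertheless proper.

Their proof sums over the $2^n$ allocations of the observations to the components. Within each term, the discrepancy, the calibration parameter and the noise scale are integrated out by means of completed squares, H\"older's inequality and eigendecompositions. \citet{KK2017} had used explicit integration for the version in which the whole sample belongs to one component. \citet{SBKK2026} recently returned to the mixture with another prior on the noise scale, and with the ratio $k$ of noise variance to discrepancy variance bounded away from zero. That setting does not contain the 2019 theorem, whose delicate regime is $k\to0$. (This comparison concerns their assumptions; the appendix containing their proof was not consulted.)

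Related results are known for independent observations. \citet{FS1999,FS2000} treat regression with scale mixtures of normal errors through determinant bounds, and \citet{KLR2018} treat univariate Gaussian mixtures with a global location and scale. The closest idea to the one used here is the invariance principle of \citet{BPV1998}, who show that under the right Haar prior the marginal density of a minimal sample is often independent of the error distribution. It is also standard that existence of the posterior amounts to $\sigma$-finiteness of the marginal measure of the data \citep[see][]{FOS1997}.

Neither principle is claimed as new, and neither is invoked as a result. Our contribution is to reduce both to one elementary integral. We multiply the marginal likelihood by the norm of the least-squares residual and by a Gaussian factor, and integrate over the data. The outcome is bounded by a constant that does not involve the error distribution. Thus the allocations, the correlation matrix and the hyperparameters never enter the computation, and no minimal sample has to be selected or conditioned on.

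Section~\ref{sec:models} recalls the models. Section~\ref{sec:analysis} gives the priors, the theorem and a complement on the exceptional datasets, which Section~\ref{sec:illu} illustrates. The whole proof of the theorem is in Appendix~\ref{app:A}. Appendix~\ref{app:B} concerns only the complement.

\section{Models in competition}\label{sec:models}

Measurements $Y=(y_1,\ldots,y_n)^T$ are taken at inputs $x_1,\ldots,x_n\in\R^p$. The code returns $g(x)\bt$, where $g(x)$ is a known row vector and $\bt\in\R^d$ is unknown. We write $G$ for the $n\times d$ matrix with rows $g(x_i)$. The pure code and the corrected code correspond to
\begin{align*}
\MF_0:\ y_i&=g(x_i)\bt+\epsilon_i,\\
\MF_1:\ y_i&=g(x_i)\bt+\delta(x_i)+\epsilon_i,
\end{align*}
with independent errors $\epsilon_i\sim\mathcal N(0,\lambda^2)$. In the mixture $\MF_\alpha$, each observation independently follows $\MF_0$ with probability $\alpha$ and $\MF_1$ otherwise. If $\varphi_\sigma$ denotes the $\mathcal N(0,\sigma^2)$ density, the likelihood is
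\begin{equation}\label{eq:lik}
\ell_{\MF_\alpha}=\prod_{i=1}^n\Big(\alpha\,\varphi_\lambda(r_i)+(1-\alpha)\,\varphi_\lambda\big(r_i-\delta(x_i)\big)\Big),
\qquad r_i=y_i-g(x_i)\bt .
\end{equation}

\section{Bayesian analysis of the mixture model}\label{sec:analysis}

\subsection{Prior choice}

The shared parameters have the prior $\pi(\bt,\lambda)=1/\lambda$ on $\R^d\times(0,\infty)$. Given the other parameters, the vector $\delta=(\delta(x_1),\ldots,\delta(x_n))^T$ has the prior
\begin{equation}\label{eq:gp}
\delta\sim\mathcal N_n\Big(0,\frac{\lambda^2}{k}\,\Corr\Big),
\qquad [\Corr]_{ij}=\exp\big(-|x_i-x_j|/\gamma\big),
\end{equation}
where $|\cdot|$ is the Euclidean or the $\ell^1$ norm. The parameters $\alpha$, $\gamma$ and $k$ have independent proper priors that do not depend on $(\bt,\lambda)$.

Let $f(Y\mid\bt,\lambda)$ be the average of \eqref{eq:lik} over the prior of $(\delta,\alpha,\gamma,k)$. The marginal likelihood is
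\begin{equation}\label{eq:m}
m(Y)=\int_0^\infty\!\!\int_{\R^d}f(Y\mid\bt,\lambda)\dd\bt\,\frac{\mathrm d\lambda}{\lambda}.
\end{equation}
It is positive, so the posterior is proper exactly when $m(Y)<\infty$.

\subsection{Posterior propriety}

\begin{theorem}[\citealp{KKBGP2019}]\label{th:main}
Suppose that $G$ has rank $d$, that $n>d$, and that
\begin{itemize}
\item $\pi(\bt,\lambda)=1/\lambda$ and $\delta$ has the prior \eqref{eq:gp};
\item $\alpha\sim\mathcal B(a_0,a_0)$ and $\gamma\sim\mathcal B(b_1,b_2)$, with $a_0,b_1,b_2>0$;
\item $k$ has an arbitrary proper prior on $(0,1)$.
\end{itemize}
Then the posterior under the likelihood \eqref{eq:lik} is proper for Lebesgue-almost every $Y$. In particular, it is proper with probability one under every value of the parameters.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:A}.
\end{proof}

The original statement does not display the qualifications ``$n>d$'' and ``almost every''. Both appear in its proof, which takes $n>d$ and discards an exact least-squares fit as an event of probability zero. The next result shows that both are necessary.

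\subsection{Exceptional datasets}

The original proof inverts $\Corr$, which requires distinct inputs. In that case, propriety can be decided for each individual dataset. For $S\subset\{1,\ldots,n\}$, let $Y_S$ and $G_S$ consist of the rows indexed by $S$. Call $S$ \emph{exact} if $Y_S=G_S\bt$ for some $\bt$, the empty set included, and put
\[
s(Y)=\max\{\,|S|-\rank G_S:\ S\text{ is exact}\,\}.
\]

\begin{theorem}\label{th:exact}
Suppose that $G$ has rank $d$, that the inputs are distinct, and that the priors are those of Theorem~\ref{th:main}. For every $Y\in\R^n$, the posterior is proper if and only if
\[
Y\notin\range G\qquad\text{and}\qquad\E\big[k^{-s(Y)/2}\big]<\infty,
\]
the expectation being taken under the prior.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:B}.
\end{proof}

If $n=d$, the posterior is therefore never proper. If $n>d$, the set $\{Y:s(Y)>0\}$ is a finite union of proper linear subspaces, one for each linearly dependent family of rows of $G$, and it contains $\range G$. Outside this set, the posterior is proper for every proper prior on $k$. At each point of the set, it is improper for $k\sim\mathcal B(1/2,1)$.

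\section{Illustration}\label{sec:illu}

\begin{exemp}\normalfont
Take $g(x)=(1,x,x^2)$ and $x_i=i/n$ with $n>3$, as in the simulations of \citet{KKBGP2019}. Any three rows of $G$ are independent. Hence $s(Y)=N-3$, where $N$ is the largest number of points $(x_i,y_i)$ lying on the graph of one polynomial of degree at most two. With a uniform prior on $k$, Theorem~\ref{th:exact} says that the posterior is proper if and only if $N<n$ and $N\le4$.

Data drawn from the model have $N=3$ almost surely. Rounded data may behave differently, since five tied measurements are enough to make the posterior improper. For instance, $Y=(0,0,0,0,0,1)^T$ has $m(Y)=\infty$, although its least-squares residual is not zero. So ``almost every $Y$'' in Theorem~\ref{th:main} cannot be replaced by ``every $Y\notin\range G$''.
\end{exemp}

\section*{Conclusion}

Once the discrepancy variance is written as $\lambda^2/k$, the mixture is a linear regression with scale $\lambda$ and a fixed error distribution. This fact alone yields the propriety theorem of \citet{KKBGP2019}, through one weighted integral. The particular form of the mixture matters only for identifying the exceptional datasets. For distinct inputs, these are determined by the subsamples that the code fits exactly and by the prior mass of $k$ near zero.

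\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:A}

\begin{proof}
Draw $(\alpha,\gamma,k)$ from its prior. Given these values, draw independently $e\sim\mathcal N_n(0,I_n)$, $Z\sim\mathcal N_n(0,\Corr)$ and $\zeta_1,\ldots,\zeta_n\sim\mathrm{Bernoulli}(1-\alpha)$, and set $U_i=e_i+\zeta_iZ_i/\sqrt k$. The law of $U$ does not depend on $(\bt,\lambda)$. Since $\delta=\lambda Z/\sqrt k$ has the prior \eqref{eq:gp}, the vector $G\bt+\lambda U$ has density $f(\cdot\mid\bt,\lambda)$.

Let $Q$ be the orthogonal projection onto $(\range G)^\perp$, and put
\[
w(Y)=\|QY\|\exp(-\|Y\|^2),\qquad K=\int_{\R^d}\exp(-\|G\bt\|^2)\dd\bt .
\]
Then $w>0$ almost everywhere because $n>d$, and $K<\infty$ because $G$ has rank $d$. Write $U=GB+QU$ with $B\in\R^d$, and let $R=\|QU\|$. By Pythagoras' theorem,
\[
w(G\bt+\lambda U)=\exp\big(-\|G(\bt+\lambda B)\|^2\big)\;\lambda R\exp(-\lambda^2R^2).
\]
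Tonelli's theorem and a translation of $\bt$ now give
\begin{align*}
\int_{\R^n}w(Y)\,m(Y)\dd Y
&=\E\int_0^\infty\!\!\int_{\R^d}w(G\bt+\lambda U)\dd\bt\,\frac{\mathrm d\lambda}{\lambda}\\
&=K\,\E\int_0^\infty R\exp(-\lambda^2R^2)\dd\lambda\ \le\ K\,\frac{\sqrt\pi}{2},
\end{align*}
as the last integral equals $\sqrt\pi/2$ if $R>0$ and $0$ if $R=0$. Hence $m(Y)<\infty$ for almost every $Y$.
\end{proof}

\paragraph{Remark.}
The proof allows repeated inputs, any correlation function, and any proper joint prior on $(\alpha,\gamma,k)$ that is free of $(\bt,\lambda)$. The discrepancy was centered, as in the original proof, but a known prior mean $\mu$ can also be allowed. It adds to $G\bt+\lambda U$ the vector $(\zeta_i\mu_i)_{i\le n}$, which ranges over a finite set $V$. The weight $\min_{v\in V}w(Y-v)$ is positive almost everywhere, and its value at the shifted vector is at most $w(G\bt+\lambda U)$. The same bound therefore applies.

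\section{Proof of Theorem \ref{th:exact}}\label{app:B}

The danger of exactly fitted subsamples was pointed out for Student-$t$ regression by \citet{FS1999}. The device used below, of integrating $d$ likelihood factors in $\bt$ and bounding the others, appears for instance in \citet{GDB2020}.

\begin{proof}
Suppose first that $Y=G\bt_0$. The vector $U$ of Appendix~\ref{app:A} has a positive density $f_U$. Substituting $\bt=\bt_0-\lambda u$ in \eqref{eq:m} gives
\[
m(Y)=\int_{\R^d}f_U(Gu)\dd u\int_0^\infty\lambda^{d-n-1}\dd\lambda=\infty .
\]
Now fix $Y\notin\range G$ and write $s=s(Y)$. We show that $m(Y)$ lies between two positive multiples of $\E[k^{-s/2}]$. The letters $c$ and $C$ denote positive finite constants that depend only on $Y$, $G$ and the inputs.

\medskip\noindent\emph{Reduction to independent errors.}
The function $\exp(-|x|)$ is the characteristic function of an everywhere positive density (a multivariate Cauchy density, or a product of Cauchy densities). As the inputs are distinct, $\Corr$ is thus positive definite. It is continuous in $\gamma\in(0,1]$, tends to $I_n$ as $\gamma\to0$, and has trace $n$. So its eigenvalues lie in a fixed interval $[a,n]$ with $a>0$. The density of \eqref{eq:gp} is then at least $c$ times that of $\mathcal N_n(0,a\lambda^2I_n/k)$, and at most $C$ times that of $\mathcal N_n(0,n\lambda^2I_n/k)$. If $L$ denotes the average of \eqref{eq:lik} over $\delta$, it follows that
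\begin{equation}\label{eq:sandwich}
c\prod_{i=1}^n h_{a,\lambda}(r_i)\le L\le C\prod_{i=1}^n h_{n,\lambda}(r_i),
\qquad h_{b,\lambda}=\alpha\varphi_\lambda+(1-\alpha)\varphi_{\lambda\sqrt{1+b/k}}\,.
\end{equation}

\medskip\noindent\emph{Upper bound.}
If $S$ is not exact, $Y_S$ lies at a positive sup-norm distance from $\range G_S$. Choose $\varepsilon\in(0,1)$ below all these distances. Then, for each $\bt$, the set $A=\{i:|r_i|<\varepsilon\}$ is exact. Extend a maximal independent family of rows of $G_A$ to $d$ independent rows of $G$, indexed by $J$. We have $|A\setminus J|=|A|-\rank G_A\le s$. Adding linearly independent equations keeps a linear system solvable, so $A\cup J$ is exact. Since $Y\notin\range G$, some index $j$ lies outside $A\cup J$.

The density $h_\lambda=h_{n,\lambda}$ is even, decreasing on $[0,\infty)$ and bounded by $1/\lambda$. For $i\notin A$, it satisfies $h_\lambda(r_i)\le h_\lambda(\varepsilon)\le1/\varepsilon$. Keep the factors indexed by $J$, bound the factor $j$ by $h_\lambda(\varepsilon)$, those in $A\setminus J$ by $1/\lambda$, and the rest by $1/\varepsilon$. This gives, for all $\bt$,
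\[
L\le C\,(1+\lambda^{-s})\,h_\lambda(\varepsilon)\sum_J\prod_{i\in J}h_\lambda(r_i),
\]
where the sum runs over all $J$ for which $G_J$ is an invertible $d\times d$ matrix. The integral of the sum in $\bt$ is the constant $\sum_J|\det G_J|^{-1}$. With $t=\varepsilon/\lambda$,
\[
\int_0^\infty(1+\lambda^{-s})\,h_\lambda(\varepsilon)\frac{\mathrm d\lambda}{\lambda}
=\frac1\varepsilon\int_0^\infty\big(1+(t/\varepsilon)^s\big)h_1(t)\dd t\le Ck^{-s/2},
\]
because $h_1$ is a mixture of centered normal densities with variances at most $(n+1)/k$. Averaging over $(\alpha,\gamma,k)$ yields $m(Y)\le C\,\E[k^{-s/2}]$.

\medskip\noindent\emph{Lower bound.}
Take $S$ and $\bt_0$ with $Y_S=G_S\bt_0$ and $|S|-\rho=s$, where $\rho=\rank G_S$. Consider the region
\[
\sqrt k\le\lambda\le2\sqrt k,\qquad\|\bt-\bt_0\|\le1,\qquad\|G_S(\bt-\bt_0)\|\le\sqrt k .
\]
The allowed values of $\bt-\bt_0$ include the product of a ball of radius $1/2$ in $\ker G_S$ and a ball of radius $c\sqrt k$ in its $\rho$-dimensional orthogonal complement. So the region has measure at least $ck^{\rho/2}$ under $\mathrm d\bt\,\mathrm d\lambda/\lambda$.

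On this region, for $i\in S$ we have $|r_i|\le\lambda$, and hence $h_{a,\lambda}(r_i)\ge c\,\alpha k^{-1/2}$. For $i\notin S$, the residual $r_i$ is bounded and $\lambda^2(1+a/k)\in[a,4+4a]$, and hence $h_{a,\lambda}(r_i)\ge c\,(1-\alpha)$. By \eqref{eq:sandwich},
\[
m(Y)\ge c\,\E\big[\alpha^{|S|}(1-\alpha)^{n-|S|}\big]\,\E\big[k^{-s/2}\big],
\]
and the first expectation is positive under the beta prior.
\end{proof}

\end{document}
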